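# Mask Beyond the Mirror: Implicit Sparsification at the Information Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

With one mask per weight, continuous sparsification with dynamic weight decay is a time-dependent mirror flow, so the trained model minimizes a convex potential. With one mask per neuron this description fails. We prove that the failure is an advantage. Consider underdetermined linear regression with $p$ neurons of $k$ weights each, of which $s$ are needed. We hold the weight decay at a high level and then drop it, leaving only a vanishing random jitter. For Gaussian data, neurons of comparable strength and $k\gtrsim\log p$, gradient flow then recovers the ground truth to any accuracy from exactly $sk$ samples. This is the number needed when the relevant neurons are known. In contrast, every convex regularizer fixed in advance needs about $2sk$ samples for isotropic data when $s\ll p$, and more than $(p-s)(k-1)$ samples for suitably correlated data. These lower bounds cover mirror flows and constant weight decay. The proof rests on an exact saddle-to-saddle limit for this non-commuting parameterization, which requires no incoherence of the data.

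## 1 Introduction

Removing whole neurons saves more computation than removing scattered weights. The simplest continuous way to do so multiplies the weights $w_g\in\mathbb R^k$ of each neuron by a trainable scalar mask $m_g$ and applies weight decay to both. For constant weight decay, the objective is equivalent to the group LASSO (Ziyin & Wang, 2023; Kolb et al., 2025).

Jacobs & Burkholz (2025) argued that the benefit of masks lies in the training dynamics, and that these should be controlled by a weight decay schedule. For the weight-wise mask $m\odot w$ they derived a time-dependent mirror flow whose potential moves from $L_2$ to $L_1$, and built the method PILoT on it. They also showed that neuron-wise masks induce no mirror flow, and concluded that structured sparsification would not share these theoretical benefits.

Two questions remain. First, what does dynamic weight decay do to neuron-wise masks? Second, the goal of sparsification is $L_0$, while a mirror flow always ends at the solution of a convex problem. Can a schedule take gradient flow past every convex relaxation? The answer to the first question settles the second.

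Our **contributions** are:

- We show that, after a sudden drop of the weight decay, neuron-wise masks follow an explicit greedy process, which we call the race (Theorem 2.1).
- We prove that the race finds the right neurons, so that gradient flow attains the exact information limit of $sk$ samples (Theorem 2.2). The schedule uses neither the support nor its size.
- We prove that no fixed convex regularizer, and hence no mirror flow with a fixed final potential, can do the same (Theorem 2.3). For fixed $s$ and $k$, the gap can be $O(\log p)$ against $\Omega(p)$ samples.

### 1.1 Related work

**Mirror flows and weight decay.** Diagonal networks follow a mirror flow (Woodworth et al., 2020), as do all commuting parameterizations (Li et al., 2022). Jacobs et al. (2025) add dynamic regularization to this framework. Boursier et al. (2025) show that small constant weight decay reduces the parameter norm along the manifold of interpolators. Razin & Cohen (2020) give matrix completion problems on which the implicit bias minimizes no norm. Our correlated example is in that spirit.

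**Structured implicit bias.** The closest guarantee is due to Li et al. (2023). They study the related mask $m_g^2w_g$ from small initialization, show that it is not a mirror flow, and prove recovery under block incoherence of order $1/s$. For Gaussian data this condition asks for order $s^2k$ samples.

**Saddle-to-saddle dynamics.** Exact limits are known for diagonal networks and other mirror flows (Pesme & Flammarion, 2023; Berthier, 2023; Berthier & Pillaud-Vivien, 2026). For matrix factorization, Li et al. (2021) obtain a greedy limit under assumptions on the trajectory. Our race is the form that the alternating gradient flow ansatz of Kunin et al. (2025) takes for neuron-wise masks. They prove the ansatz for diagonal networks. Here we prove it in a model without a mirror potential.

**Block sparse recovery.** For large blocks the group LASSO needs about $(2-s/p)sk$ Gaussian samples, whereas a purpose-built message passing algorithm approaches $sk$ (Donoho et al., 2013). Greedy block methods go back to Eldar et al. (2010). That the limit is statistically attainable is therefore not our claim. What is new is that gradient flow on a standard mask attains it. From Tropp & Gilbert (2007) we borrow the comparison with a run restricted to the true support.

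## 2 Leaving the mirror with dynamic regularization

**Structure of the exposition.** Theorem 2.1 reduces the training dynamics to the race. Theorem 2.2 analyzes the race on Gaussian data. Theorem 2.3 gives the lower bounds. Full proofs are in the appendix.

**Optimization problem.** Let $Z=(Z_1,\dots,Z_p)$ with $Z_g\in\mathbb R^{N\times k}$ and $k\ge2$. The labels are $y=Zx^*$, where $S=\{g:x_g^*\ne0\}$ has size $s$ with $1\le s<p$. We write $|\cdot|$ for the Euclidean norm. Put $f(x)=\frac12|Zx-y|^2$ and $x_g=m_gw_g$. The gradient flow of $f(x)+\frac{\alpha_t}2(|m|^2+|w|^2)$ is

$$\dot m_g=\langle c_g,w_g\rangle-\alpha_tm_g,\qquad \dot w_g=m_gc_g-\alpha_tw_g,\qquad c_g=Z_g^\top(y-Zx).\tag{1}$$

As in PILoT, the initialization satisfies $m_g>|w_g|$. It is otherwise arbitrary.

**Dynamic regularization.** Fix any $\bar\alpha>\max_g|Z_g^\top y|$ and a large integer $\tau$. Let the $\xi_j$ be independent and uniform on $[0,1]$. The *quench* is the schedule

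$$\alpha_t=\begin{cases}\bar\alpha,&t<\tau,\\ \tau^{-3}\xi_{\lfloor t\rfloor},&\tau\le t<\tau^2,\\ 0,&t\ge\tau^2.\end{cases}\tag{2}$$

We call the middle part the jitter. Its integral is at most $1/\tau$.

**The race.** For a set $T$ of neurons, let $r_T$ be the residual of the least squares fit of $y$ by $Z_T$, and put $c_g^T=Z_g^\top r_T$. When $Z_T$ is injective, $x^T$ denotes this fit, extended by zero. Each neuron has a score that evolves by

$$\ell_g(0)=-\bar\alpha,\qquad \ell_g'(\sigma)=|c_g^{T(\sigma)}|,\qquad T(\sigma)=\{g:\ell_g(\sigma)=0\}.\tag{3}$$

A neuron is *admitted* when its score reaches zero, and its speed is zero from then on. The solution is unique and piecewise linear, and the order of admission does not depend on $\bar\alpha$. The race *selects* $S$ if $T(\sigma^*)=S$ for some $\sigma^*$. It then stops, because $r_S=0$.

**Theorem 2.1.** *Fix $x^*$ and $N\ge sk$. For almost every $Z$ whose race selects $S$, and for every initialization and $\bar\alpha$ as above, there are $\gamma,\tau_0>0$ with the following property. For $\tau\ge\tau_0$, with probability at least $1-e^{-\gamma\sqrt\tau}$ over the jitter, the flow (1)–(2) converges and*

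$$|x_\infty-x^*|\le e^{-\gamma\tau}.$$

*On these events, as $\tau\to\infty$, we have $\tau^{-1}\log m_g(\tau\sigma)\to\ell_g(\sigma)$ uniformly for $g\in S$, and $x_{\tau\sigma}\to x^{T(\sigma)}$ in measure, on bounded subsets of $\{\sigma\ge1\}$.*

**Proof.** See Appendix B. There are three steps. a) The flow spends all but a bounded time near the points $x^T$. b) There, a small mask grows at rate $|c_g^T|$ unless its weights point against $c_g^T$. c) The jitter prevents the exception in b) from lasting.

**Remark.** A mirror flow stores the vector $\int c_g\,dt$, which ties the direction of a block to its whole history. Here the direction of $w_g$ turns at a speed independent of the size of $m_g$. The flow stores only $\int|c_g|\,dt$, and admitted neurons are refitted freely.

**Optimality.** We now take independent blocks $Z_g$ with independent $\mathcal N(0,\Sigma_g)$ rows. We assume that $0\prec\Sigma_g\preceq I$ and that all $\Sigma_g$ have the same trace $k_0$. For $\delta\in(0,1)$ put

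$$\kappa=\frac{\max_{g\in S}|\Sigma_g^{1/2}x_g^*|}{\min_{g\in S}|\Sigma_gx_g^*|}\ge1,\qquad L=\log\frac{7p^3}\delta .$$

For isotropic data, $\kappa$ is the ratio of the largest to the smallest nonzero block norm.

**Theorem 2.2.** *With probability at least $1-\delta$ the race selects $S$, so that Theorem 2.1 applies, under either of the following conditions:*

*a) $N\ge s\max\{k,\ 225\,\kappa^2(\sqrt{k_0L}+L)\}$.*

*b) $N\ge sk$, all $\Sigma_g=I$, and $k\ge144\cdot36^sL$, with $\kappa$ arbitrary.*

**Proof.** See Appendix C. The admitted sets depend on the data. We remove this dependence by barring one or two neurons from the race.

For $k\ge450^2\kappa^4L$, condition a) is just $N\ge sk$. This cannot be improved by even one sample: for $N<sk$ the matrix $Z_S$ has a kernel, so the data do not determine $x^*$ even when $S$ is known.

**What no mirror can do.** Let $\mathcal X$ be the set of vectors with $s$ blocks of norm one and all other blocks zero. Its convex hull is the unit ball of

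$$\|x\|_{\mathcal X}=\max\Big\{\max_g|x_g|,\ \tfrac1s\textstyle\sum_g|x_g|\Big\}.$$

A function $R$ *misses $x^*$ by $\varepsilon$* if no $x$ with $\|x-x^*\|_{\mathcal X}\le\varepsilon$ is the unique minimizer of $R$ on $x+\ker Z$. This rules out recovery by minimum-$R$ interpolation, by penalization with any multiple of $R$, and by the mirror flow of $R$ started at its minimizer and stopped at any time.

**Theorem 2.3.** *Let $R:\mathbb R^{pk}\to\mathbb R$ be any convex function.*

*a) Let all $\Sigma_g=I$, $\theta\in(0,1)$, $n_0=sk(1-s/p)$ and $N\le s(k-1)+(1-\theta)n_0$. There are $\varepsilon>0$, independent of $R$, and $x^*\in\mathcal X$ such that $R$ misses $x^*$ by $\varepsilon$ with probability at least $1-3/(\theta^2n_0)$.*

*b) Let $N\le(p-s)(k-1)$. There are $x^*\in\mathcal X$ and covariances as above with $\kappa^2\le2$ such that $R$ misses $x^*$ by $1/4$ with probability at least $1-\delta$.*

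**Proof.** See Appendix D. We pick the signal near which $R$ is largest and construct a competing interpolator inside the convex hull of $\mathcal X$.

**Potential drawbacks.** The results concern gradient flow with noiseless labels, and the constants are not optimized. The threshold $\tau_0$ depends on the data and is not quantified. We expect the jitter to be unnecessary for generic data, but our proof uses it when $s\ge2$. In Theorem 2.3 the function $R$ is fixed before the signal and the covariances. Data-dependent penalties, such as those obtained by whitening each block, are not covered.

## 3 The algorithm: quenching

The method is to train $x_g=m_gw_g$ with weight decay $\bar\alpha$ for a time $\tau$, drop the weight decay as in (2), and train to convergence. The first phase acts like a small initialization aligned with the data. Neither $\bar\alpha$ nor $\tau$ has to lie in a window: each only has to be large enough.

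**Spred.** With constant weight decay, the same mask converges to a group LASSO solution (Lemma B.2). The lower bounds of Theorem 2.3 therefore apply to every constant schedule.

**PILoT.** With a preset integrable schedule, the weight-wise mask converges to the interpolator that minimizes a strictly convex, data-independent potential (Jacobs & Burkholz, 2025). Theorem 2.3 applies to it, and to any other parameterization with this property.

The table collects the sample sizes for $\kappa^2\le2$, $s\le p/2$, fixed $\delta$ and $k/\log p\to\infty$.

| Method | Isotropic data | Worst-case covariances |
|---|---|---|
| Least squares with $S$ known | $sk$ | $sk$ |
| **Neuron-wise mask, quench** | $\mathbf{sk}$ | $\mathbf{sk}$ |
| Neuron-wise mask, constant decay | $\ge(2-s/p-o(1))sk$ | $>(p-s)(k-1)$ |
| Any fixed convex potential | $\ge(2-s/p-o(1))sk$ | $>(p-s)(k-1)$ |

## 4 Discussion

A mirror potential makes training easy to analyze, but it also imposes the sample complexity of a convex program. Neuron-wise masks have no such potential, and a sudden drop of the weight decay lets them reach the information limit. Structured sparsification thus gains something from dynamic regularization that mirror flows provably cannot provide. Explicit bounds on the holding time, label noise, finite step sizes and nonlinear networks remain open.

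## A Known results

**Łojasiewicz (1984).** Bounded gradient flow trajectories of a polynomial $\mathcal F$ converge to a critical point. Near a zero of $\mathcal F\ge0$ one has $|\nabla\mathcal F|\ge C^{-1}\mathcal F^{1-\vartheta}$ for some $\vartheta\in(0,1)$. A trajectory that starts close enough to this zero therefore has length at most $(C/\vartheta)\mathcal F(\text{start})^\vartheta$.

**Laurent & Massart (2000, Lemma 1).** For a standard Gaussian vector $b$ and $A\succeq0$, each of the inequalities

$$\operatorname{tr}A-2\|A\|_F\sqrt t\ \le\ b^\top Ab\ \le\ \operatorname{tr}A+2\|A\|_F\sqrt t+2\|A\|t$$

fails with probability at most $e^{-t}$.

**Inverse Wishart law.** If $A$ is a standard Gaussian $n\times n'$ matrix with $n\le n'$ and $v$ is a fixed unit vector, then $1/(v^\top(AA^\top)^{-1}v)\sim\chi^2_{n'-n+1}$.

## B Proof of Theorem 2.1

The proof has four parts:

- how a neuron turns, and the holding phase (Lemmas B.1 and B.2);
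- genericity of the data and the effect of the jitter (Lemmas B.3 and B.4);
- convergence to the race (Lemma B.5);
- convergence to the ground truth (Lemma B.6).

Constants $C,\gamma>0$ may change from line to line. They may depend on the data, the initialization and $\bar\alpha$, but not on $\tau$ or the jitter.

By (1), $m_g^2-|w_g|^2=\beta_g\exp(-2\int_0^t\alpha)$ with $\beta_g>0$. Hence $m_g>0$ and $|w_g|^2\le|x_g|\le m_g^2$, and $u_g=w_g/m_g$ satisfies $|u_g|<1$. Differentiating gives

$$\tfrac{d}{dt}\log m_g=\langle c_g,u_g\rangle-\alpha_t,\qquad \dot u_g=c_g-\langle c_g,u_g\rangle u_g,\tag{4}$$

$$\dot x_g=(m_g^2I+w_gw_g^\top)c_g-2\alpha_tx_g.\tag{5}$$

Since $\langle y-Zx,Zx\rangle\le|y|^2/4$, we obtain

$$\tfrac d{dt}f(x_t)\le-D(x_t)+\tfrac12\alpha_t|y|^2,\qquad D(x)=\textstyle\sum_g|x_g||c_g|^2.\tag{6}$$

In particular, $c_g$ is bounded on bounded time intervals, and the flow exists for all time.

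**Lemma B.1.** *Let $\bar c\ne0$, $e=\bar c/|\bar c|$ and $0<\varepsilon\le1/4$. Suppose $|c_g-\bar c|\le\varepsilon|\bar c|/4$ on a time interval. This interval splits into three consecutive, possibly empty parts:*

1. *The neuron is* opposed: *$\langle u_g,e\rangle<-1+\varepsilon$ and $\langle c_g,u_g\rangle\le-(1-2\varepsilon)|\bar c|$.*
2. *A transition of length at most $4/(\varepsilon|\bar c|)$.*
3. *The neuron is* aligned: *$\langle u_g,e\rangle>1-\varepsilon$ and $\langle c_g,u_g\rangle\ge(1-2\varepsilon)|\bar c|$.*

**Proof.** By (4), $\chi=\langle u_g,e\rangle$ satisfies $\dot\chi\ge|\bar c|(1-\chi^2)-2|c_g-\bar c|$. This is at least $\varepsilon|\bar c|/2$ whenever $|\chi|\le1-\varepsilon$. So $\chi$ crosses this range at most once, upwards. The bounds on $\langle c_g,u_g\rangle$ follow from $|u_g|<1$. $\square$

**Lemma B.2.** *Let $\alpha_t\equiv\alpha>0$. Then $x_t$ converges to a minimizer of $f(x)+\alpha\sum_g|x_g|$. With $\bar c_g=\lim c_g$, we have $t^{-1}\log m_g\to|\bar c_g|-\alpha$. If $\bar c_g\ne0$, then $u_g\to\bar c_g/|\bar c_g|$.*

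**Proof.** The objective is a coercive polynomial, so the flow converges to a critical point. Let $\bar c_g\ne0$ and apply Lemma B.1 at large times. The neuron cannot stay opposed forever, since $e^{\alpha t}m_g\ge\sqrt{\beta_g}$. It is therefore eventually aligned for every $\varepsilon$, which gives the limit of $u_g$. The rate follows from (4), also when $\bar c_g=0$.

As $m_g$ is bounded, $|\bar c_g|\le\alpha$. If the limit block $\bar x_g$ is nonzero, then $\bar m_g=|\bar w_g|$, and stationarity gives $\bar c_g=\alpha\bar x_g/|\bar x_g|$. These are the optimality conditions. $\square$

For $\alpha=\bar\alpha$ the only minimizer is $0$. At the end of the holding phase we therefore have, as $\tau\to\infty$,

$$x_\tau\to0,\qquad \tau^{-1}\log m_g(\tau)\to|c_g^\emptyset|-\bar\alpha=\ell_g(1)<0.\tag{7}$$

Put $M(v)=|v|I+vv^\top/|v|$ and $K_T=\operatorname{diag}(M(x_g^T))_{g\in T}\,Z_T^\top Z_T$. When $Z_T$ is injective and these blocks $x_g^T$ are nonzero, $K_T$ is a product of positive definite matrices and has positive eigenvalues. We identify $x^T$ with its restriction to $T$ where needed.

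**Lemma B.3.** *For almost every $Z$, the matrix $Z_S$ is injective, and for all $T\subseteq S$, $g\in T$ and $h\in S\setminus T$:*

1. *$x_g^T\ne0$;*
2. *$c_h^T\ne0$;*
3. *if $T\ne\emptyset$, then $Z_h^\top Z_T(|c_h^T|I+K_T)^{-1}x^T\notin\mathbb Rc_h^T$.*

**Proof.** We may take $Z$ standard Gaussian. Injectivity follows from $N\ge sk$. For $T=S$ we have $x^T=x^*$. For $T\subsetneq S$, the vector $x^T=x_T^*+Z_T^+\sum_{h\in S\setminus T}Z_hx_h^*$ has a density given $Z_T$. This proves 1.

Let $\Pi$ project onto the orthogonal complement of the range of $Z_T$. Given the other blocks, $\langle c_h^T,x_h^*\rangle=\langle Z_hx_h^*,\Pi y\rangle$ is a polynomial in $Z_hx_h^*$ with leading part $|\Pi Z_hx_h^*|^2$. It is almost surely nonzero, which proves 2.

Now condition also on $Z_hx_h^*$ and $\Pi Z_h$. This fixes $y$, $c_h^T$ and the nonzero vector $v=Z_T(|c_h^T|I+K_T)^{-1}x^T$. Since $\Pi v=0$, the vector $Z_h^\top v$ is a nondegenerate Gaussian on an affine hyperplane with normal $x_h^*$. This hyperplane has dimension $k-1\ge1$. It meets $\mathbb Rc_h^T$ in one point, because $\langle c_h^T,x_h^*\rangle\ne0$. This proves 3. $\square$

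Fix such a $Z$. Let $\emptyset\ne T\subsetneq S$, $h\in S\setminus T$ and $e=c_h^T/|c_h^T|$. The pair $(T,h)$ *stalls* at an integer $j\in[\tau,\tau^2)$ if, throughout $[j,j+\sqrt\tau]$,

$$|x_T-x^T|+|u_h+e|\le\rho_0\qquad\text{and}\qquad|x_g|\le e^{-\sqrt\tau}\ \text{ for all }g\notin T.$$

Here $x_T$ denotes the current blocks in $T$. The next lemma uses the classical principle that noise prevents trapping at unstable points (Pemantle, 1990). The difficulty is that the jitter is scalar and does not appear in the equation for $u_h$. It reaches $u_h$ only through the neurons in $T$.

**Lemma B.4.** *If $\rho_0$ is small enough, then for large $\tau$ the probability of any stall is at most $e^{-\gamma\sqrt\tau}$.*

**Proof.** Let $\zeta=(x_T-x^T,u_h+e)$. During a stall, the residual is $y-Z_Tx_T+O(e^{-\sqrt\tau})$. Also $m_g^2I+w_gw_g^\top=M(x_g)+O(e^{-2\bar\alpha\tau})$ for $g\in T$. By (4) and (5),

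$$\dot\zeta=F(\zeta)+\alpha_t(-2x_T,0)+O(e^{-\sqrt\tau}),$$

where $F$ is smooth near $0$ and $F(0)=0$. With $v=|c_h^T|$ and $P=I-ee^\top$, its derivative at $0$ is

$$\Lambda=\begin{pmatrix}-K_T&0\\-PZ_h^\top Z_T&v(I+ee^\top)\end{pmatrix}.$$

All eigenvalues of $\Lambda$ are real and nonzero. Let $V=(-2x^T,0)$. The second component of $e^{-vt}e^{t\Lambda}V$ tends to $2PZ_h^\top Z_T(vI+K_T)^{-1}x^T$, which is nonzero by Lemma B.3. So $V$ has a nonzero component in the unstable subspace of $\Lambda$. The same holds for $V_1=\int_0^1e^{t\Lambda}V\,dt$, since $\int_0^1e^{t\Lambda}dt$ is invertible and commutes with $\Lambda$.

Solving the Lyapunov equation on the stable and on the unstable subspace gives a quadratic form $q$, negative on the first and positive on the second, with $\langle\nabla q(z),\Lambda z\rangle\ge|z|^2$. Then $q(e^{t\Lambda}V_1)\to\infty$. Fix $n$ with $q(e^{n\Lambda}V_1)\ge2$. Neither $q$ nor $n$ depends on $\rho_0$.

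Freeze all jitter variables except $\xi_j$, and suppose that two values $\xi_j,\xi_j'$ both give a stall of $(T,h)$ at $j$. Put $\eta=\tau^{-3}(\xi_j-\xi_j')$ and $\Delta=\zeta-\zeta'$. Then $\Delta(j)=0$ and

$$\dot\Delta=\Lambda\Delta+\eta\mathbf 1_{[j,j+1]}\big(V+O(\rho_0)\big)+O\big((\rho_0+\tau^{-3})|\Delta|+e^{-\sqrt\tau}\big).$$

Assume $|\eta|\ge e^{-\sqrt\tau/2}$. Gronwall's lemma gives

$$\Delta(j+1+n)=\eta\big(e^{n\Lambda}V_1+O(\rho_0)+o(1)\big).$$

For small $\rho_0$ and large $\tau$, we thus have $q(\Delta)\ge\eta^2$ at this time. While this inequality holds, $|\Delta|\ge|\eta|/C$, so the error term is $(O(\rho_0)+o(1))|\Delta|$. Hence $\frac d{dt}q(\Delta)\ge\frac12|\Delta|^2\ge\gamma q(\Delta)$, and the inequality persists. At time $j+\sqrt\tau$ the value $q(\Delta)$ is bounded, so $|\eta|\le Ce^{-\gamma\sqrt\tau}$.

In either case, the stalling values of $\xi_j$ form a set of diameter at most $C\tau^3e^{-\gamma\sqrt\tau}$. A union bound over $j$, $T$ and $h$ finishes the proof. $\square$

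From now on, assume that the race selects $S$. Take any sequence $\tau\to\infty$ and any jitter outcomes without stalls. Since this sequence is arbitrary, the conclusions below hold uniformly over such outcomes.

**Lemma B.5.** *The two limits stated in Theorem 2.1 hold. For $h\notin S$ we have $\tau^{-1}\log m_h(\tau\sigma)\le\ell_h(\sigma)+o(1)$, uniformly on bounded subsets of $\{\sigma\ge1\}$.*

**Proof.** By (6) and (7), the loss and all $c_g$ are uniformly bounded for $t\ge\tau$, and $\int_\tau^\infty D\,dt\le C$. By (4), the functions $\tau^{-1}\log m_g(\tau\sigma)$ are uniformly Lipschitz on $[1,\infty)$. Let $\hat\ell$ be a locally uniform limit along a subsequence. Then $\hat\ell(1)=\ell(1)$.

Take any $\bar\sigma$ such that $\hat\ell_h<0$ on $[1,\bar\sigma]$ for all $h\notin S$, and consider times in $[\tau,\bar\sigma\tau]$. The blocks outside $S$ are exponentially small there. Since $Z_S$ is injective and the loss is bounded, $x$, $m$ and $\dot x$ are bounded. In particular $\hat\ell\le0$ on $[1,\bar\sigma]$.

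*Step 1: visits.* Fix a small $\varepsilon$. Choose $\rho\le\varepsilon$ so small that:

- all blocks $x_g^T$ with $g\in T\subseteq S$ have norm greater than $2\rho$;
- $\rho+\sqrt{2\varepsilon}\le\rho_0$;
- within distance $\rho$ of $x^T$, we have $|c_g-c_g^T|\le\varepsilon$ for all $g$, and Lemma B.1 applies to each $h\in S\setminus T$ with $\bar c=c_h^T$.

Among vectors supported in $S$, the zeros of $D$ are exactly the points $x^T$. By compactness, for large $\tau$, $D(x_t)$ is bounded below whenever $x_t$ is at distance at least $\rho/2$ from all of them. The total time spent there is $O_\rho(1)$.

A *visit* to $T$ starts when $|x_t-x^T|\le\rho/2$. It ends when this distance reaches $\rho$, or at time $\bar\sigma\tau$. Each completed visit spends time at least $\rho/C$ between the two radii. So there are $O_\rho(1)$ visits, and they cover all but $O_\rho(1)$ of the time.

*Step 2: neurons are rarely opposed.* Let $[t_0,t_1]$ be a visit to $T$ with $\emptyset\ne T\subsetneq S$. For $g\in S\setminus T$, the function $\log m_g$ is bounded above. By Lemma B.1, it first decreases and then increases at rates bounded away from zero, apart from a bounded transition. Hence

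$$\log m_g(t)\le C_\varepsilon-\gamma\min\{t-t_0,\ t_1-t\}.$$

So, for a constant $B$, all blocks outside $T$ have norm at most $e^{-\sqrt\tau}$ on $[t_0+B\sqrt\tau,\ t_1-B\sqrt\tau]$. An opposed neuron $h$ satisfies $|u_h+e|\le\sqrt{2\varepsilon}$, and its opposed part begins at $t_0$. If this part lasted longer than $(2B+2)\sqrt\tau$, there would be a stall.

The first visit to $\emptyset$ begins at time $\tau$, with all neurons of $S$ aligned by Lemma B.2. Completing it dissipates a fixed amount of loss. By (6) and (7), $f(x_t)$ then stays a fixed amount below $f(0)$, so $x_t$ stays a fixed distance from $0$. On later visits to $\emptyset$, $D$ is thus bounded below, and these visits have bounded length.

We conclude that, outside a set of times of measure $O_\varepsilon(\sqrt\tau)$, there is a set $T_t\subseteq S$ with $|x_t-x^{T_t}|\le\rho$ and

$$\tfrac d{dt}\log m_g\le|c_g^{T_t}|+\varepsilon\ \ \text{for all }g,\qquad \tfrac d{dt}\log m_g\ge|c_g^{T_t}|-C\varepsilon\ \ \text{for }g\in S.\tag{8}$$

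Here $C$ does not depend on $\varepsilon$.

*Step 3: identifying the limit.* Letting $\varepsilon\to0$ in (8) shows that $\hat\ell_g$ is nondecreasing for $g\in S$. So the set $\{g:\hat\ell_g(\sigma)=0\}$ increases with $\sigma$ and is piecewise constant. Let $J$ be a compact interval on which it equals $\hat T$.

On $\tau J$ the blocks outside $\hat T$ are exponentially small, so $T_t\subseteq\hat T$. Whenever the inclusion is strict, some $g\in\hat T$ has $|c_g^{T_t}|\ge\gamma$, by Lemma B.3. However, $\sum_{g\in\hat T}\hat\ell_g$ is constant on $J$. Summing the lower bounds in (8) over $\hat T$ therefore shows that $T_t\ne\hat T$ for at most a fraction $O(\varepsilon)+o(1)$ of $\tau J$.

Let $\varepsilon\to0$. On $J$ we get $x_{\tau\sigma}\to x^{\hat T}$ in measure, $\hat\ell_g'=|c_g^{\hat T}|$ for $g\in S$, and $\hat\ell_h'\le|c_h^{\hat T}|$ for $h\notin S$. The race admits only neurons of $S$. Induction over its stages thus gives $\hat\ell_g=\ell_g$ for $g\in S$, and

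$$\hat\ell_h\le\ell_h\le\ell_h(\sigma^*)<0\qquad(h\notin S).$$

This bound does not depend on $\bar\sigma$. By continuity, $\hat\ell_h$ never reaches zero, and $\bar\sigma$ is arbitrary. The conclusions hold for every subsequential limit, which proves the lemma. $\square$

**Lemma B.6.** *For large $\tau$ the flow converges, and $|x_\infty-x^*|\le e^{-\gamma\tau}$.*

**Proof.** Fix $0<\gamma_0<\min_{h\notin S}|\ell_h(\sigma^*)|$. By Lemma B.5, there are times $t_1\in[\sigma^*\tau,(\sigma^*+1)\tau]$ with $x_{t_1}\to x^*$ and $m_h(t_1)\le e^{-\gamma_0\tau}$ for $h\notin S$. Put $E=|Z_S(x_S-x_S^*)|$. As long as $|x_g-x_g^*|\le|x_g^*|/2$ on $S$ and $m_h\le2e^{-\gamma_0\tau}$ off $S$, equation (5) and the injectivity of $Z_S$ give

$$\dot E\le-\gamma E+C(\alpha_t+e^{-2\gamma_0\tau}).$$

For $t\le2\tau^2$ this implies $E=o(1)$ and

$$\int_{t_1}^t|y-Zx|\le C\big(E(t_1)+\tau^{-1}+\tau^2e^{-2\gamma_0\tau}\big)=o(1).$$

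By (4), each $\log m_h$ grows by $o(1)$, so both conditions persist up to time $2\tau^2$. The weight decay vanishes after time $\tau^2$. Hence $|x-x^*|\le Ce^{-2\gamma_0\tau}$ at time $2\tau^2$.

At that time, $(m,w)$ is exponentially close to the factorization of $x^*$ with $m_g=|w_g|$. This point is a zero of the nonnegative polynomial $(m,w)\mapsto f(x)$. The remaining trajectory is its gradient flow, and has exponentially small length by Appendix A. $\square$

Lemmas B.4 to B.6 prove Theorem 2.1.

## C Proof of Theorem 2.2

Write $Z_g=G_g\Sigma_g^{1/2}$ with $G_g$ standard Gaussian. For $g\in S$ define

$$a_g=|\Sigma_g^{1/2}x_g^*|,\qquad e_g=\Sigma_g^{1/2}x_g^*/a_g,\qquad z_g=G_ge_g,\qquad \lambda_g=e_g^\top\Sigma_ge_g\le1.$$

Then $y=\sum_{g\in S}a_gz_g$ and $a_g\sqrt{\lambda_g}=|\Sigma_gx_g^*|$.

Run the race among the neurons of $S$ only. For $T\subsetneq S$, put $U=S\setminus T$, $\hat r=r_T/|r_T|$ and $\mu_g=\langle z_g,\hat r\rangle$. Almost surely $r_T\ne0$, and

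$$\textstyle\sum_{g\in U}a_g\mu_g=\langle y,\hat r\rangle=|r_T|.\tag{9}$$

So some neuron in $U$ has positive speed. The restricted race thus reaches $S$ after passing through at most $s$ proper subsets, which we call its stages. It suffices to show that no score outside $S$, computed along these stages, reaches zero.

**Lemma C.1.** *Suppose $N\ge s\max\{k,16L\}$. With probability at least $1-\delta$, at every stage $T$:*

1. *$|Z_h^\top\hat r|^2\le k_0+2\sqrt{k_0L}+2L$ for $h\notin S$.*
2. *$|Z_g^\top\hat r|^2\ge k_0+\frac12\lambda_g\mu_g^2-2\sqrt{k_0L}-5L$ for $g\in U$. If $\Sigma_g=I$, then also $|Z_g^\top\hat r|^2\ge k+\mu_g^2-3\sqrt{kL}$.*
3. *$|\mu_g/a_g-\mu_h/a_h|\le\sqrt{2L}\,(1/a_g+1/a_h)$ for $g,h\in U$.*
4. *$|r_T|^2\ge|a_U|^2\,|U|\,N/(2s)$, where $|a_U|^2=\sum_{g\in U}a_g^2$.*

**Proof.** *Item 1.* The restricted race is independent of $G_h$ for $h\notin S$. Apply Laurent–Massart with $\|\Sigma_h\|_F^2\le k_0$. The failure probability is at most $ps\,e^{-L}$.

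For the next two items, take a nonempty $F\subseteq S$ and run the race among $S\setminus F$ with the same labels $y$. This barred race passes through at most $s$ sets. It agrees with the restricted race until the latter admits a member of $F$. So every stage disjoint from $F$ is one of these sets.

*Item 2.* Bar $F=\{g\}$. The barred race and its values of $\mu_g$ depend on $G_g$ only through $z_g$. Hence $G_g^\top\hat r=\mu_ge_g+b$, where conditionally $b\sim\mathcal N(0,I-e_ge_g^\top)$. Then

$$|Z_g^\top\hat r|^2=\lambda_g\mu_g^2+2\mu_g\langle\Sigma_ge_g,b\rangle+b^\top\Sigma_gb.$$

Note that $|\Sigma_ge_g|^2\le\lambda_g$. Except with probability $3e^{-L}$, we have $b^\top\Sigma_gb\ge k_0-1-2\sqrt{k_0L}$ and $|\langle\Sigma_ge_g,b\rangle|\le\sqrt{2\lambda_gL}$. The middle term is then at least $-\frac12\lambda_g\mu_g^2-4L$, and it vanishes if $\Sigma_g=I$. The total failure probability is at most $3s^2e^{-L}$.

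*Item 3.* Bar $F=\{g,h\}$ with $g\ne h$. This race depends on $G_g$ and $G_h$ only through $a_gz_g+a_hz_h$. It is therefore independent of $a_hz_g-a_gz_h$. At each of its sets, $a_h\mu_g-a_g\mu_h$ has law $\mathcal N(0,a_g^2+a_h^2)$. A Gaussian tail bound gives the claim, with total failure probability at most $s^3e^{-L}$.

*Item 4.* For fixed $T$, we have $|r_T|^2\sim|a_U|^2\chi_{N'}^2$ with $N'=N-|T|k\ge|U|N/s$. Moreover, $\Pr(\chi_{N'}^2<N'/2)\le e^{-N'/16}\le e^{-|U|L}$. Summing over all nonempty $U\subseteq S$ gives at most $2se^{-L}$.

The four probabilities sum to at most $7p^3e^{-L}=\delta$. $\square$

**Part a).** Average item 3 over $h\in U$ with weights $a_h^2/|a_U|^2$. Using (9), the bound $\sum_{h\in U}a_h\le\sqrt{|U|}\,|a_U|$ and item 4, we get

$$\mu_g\ \ge\ \frac{a_g\sqrt{|U|}}{|a_U|}\Big(\sqrt{\frac N{2s}}-\sqrt{2L}\Big)-\sqrt{2L}\ \ge\ \frac{a_g}{2\max_ha_h}\sqrt{\frac Ns}-\sqrt{2L}.$$

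The last step uses $N/s\ge50L$. Since also $N/s\ge32\kappa^2L$, it follows that $\sqrt{\lambda_g}\,\mu_g\ge\sqrt{N/s}/(4\kappa)$. By items 1 and 2, for $g\in U$ and $h\notin S$,

$$|Z_g^\top\hat r|^2-|Z_h^\top\hat r|^2\ \ge\ \frac N{32\kappa^2s}-4\sqrt{k_0L}-7L\ >\ 0.$$

A neuron of $S$ that is admitted last belongs to $U$ at every stage. It is thus always strictly faster than every neuron outside $S$. When its score reaches zero, theirs are still negative.

**Part b).** Let $\varepsilon=6^{-s}/3$, so that $4\sqrt{L/k}\le\varepsilon\le1/18$. Use the clock $d\nu=\sqrt k\,|r_T|\,d\sigma/\bar\alpha$, and rescale the scores to run from $0$ to $1$. By items 1 and 2, speeds outside $S$ are at most $1+\varepsilon$, and speeds in $U$ are at least $1-\varepsilon$. By (9) and item 4, some $g\in U$ has $\mu_g^2\ge k/2$. Its speed is at least $\sqrt{3/2-\varepsilon}\ge6/5$.

Put $H=1-(1-\varepsilon)\nu$. At the start of a stage, this fast neuron is at distance at most $H$ from admission. The stage therefore lasts at most $5H/6$, and $H$ shrinks by a factor of at most $6$. At the end, $H\ge6^{-s}=3\varepsilon$. Every score outside $S$ is then at most

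$$(1+\varepsilon)\nu\le\frac{(1+\varepsilon)(1-3\varepsilon)}{1-\varepsilon}<1.\qquad\square$$

## D Proof of Theorem 2.3

Let $\mathcal B$ be the unit ball of $\|\cdot\|_{\mathcal X}$. It equals $\operatorname{conv}\mathcal X$, since the support function of both sets is the sum of the $s$ largest block norms. Passing to the convex hull of the signal set follows Chandrasekaran et al. (2012). The next lemma extends that reduction to approximate recovery by an arbitrary convex function.

**Lemma D.1.** *For every convex $R$ and $\varepsilon\in(0,1/3)$, there is $x^*\in\mathcal X$ with the following property. If $Zx'=Zx^*$ for some $x'$ with $\|x'\|_{\mathcal X}\le1-3\varepsilon$, then $R$ misses $x^*$ by $\varepsilon$.*

**Proof.** Let $x^*$ maximize the continuous function $\underline R(x)=\min_{x+\varepsilon\mathcal B}R$ over $\mathcal X$. The closed convex set $\mathcal C=\{R\le\underline R(x^*)\}$ satisfies $\mathcal X\subseteq\mathcal C+\varepsilon\mathcal B$, and hence $\mathcal B\subseteq\mathcal C+\varepsilon\mathcal B$. Comparing support functions gives $(1-\varepsilon)\mathcal B\subseteq\mathcal C$.

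Given $x\in x^*+\varepsilon\mathcal B$, put $\tilde x=x+x'-x^*$. Then $Z\tilde x=Zx$, $\tilde x\ne x$ and $\|\tilde x\|_{\mathcal X}\le1-2\varepsilon$. Thus $R(\tilde x)\le\underline R(x^*)\le R(x)$. $\square$

For $R=\sum_g|x_g|$ the inequality is strict, because $R(\tilde x)\le(1-2\varepsilon)s$ and $R(x)\ge(1-\varepsilon)s$. So no group LASSO solution, unique or not, lies within $\varepsilon$ of $x^*$.

**Part a).** Removing samples enlarges $\ker Z$. We may therefore assume $N=s(k-1)+n$ with $n=\lfloor(1-\theta)n_0\rfloor$. Fix any $x^*\in\mathcal X$. Let $W$ be the space of vectors supported in $S$ with $v_g\perp x_g^*$ for all $g$. Let $\Pi$ project onto $(ZW)^\perp$, which has dimension $n$.

The space $ZW$, the vector $y\sim\mathcal N(0,sI)$ and the matrix $Z_{S^c}$ are independent. Let $d$ be the least norm solution of $\Pi Zd=\Pi y$ that is supported off $S$. If $n=0$, then $d=0$. Otherwise put $n'=(p-s)k$. By the inverse Wishart law, $|d|^2=sX/Y$ with independent $X\sim\chi_n^2$ and $Y\sim\chi_{n'-n+1}^2$. Hence

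$$\textstyle\sum_h|d_h|\le\sqrt{p-s}\,|d|<s\qquad\text{whenever}\qquad X/(X+Y)<s/p.$$

The Beta variable $X/(X+Y)$ has mean at most $(1-\theta)s/p$ and variance at most $2s/(pn')$. By Chebyshev's inequality, $\sum_h|d_h|<s$ with probability at least $1-2/(\theta^2n_0)$.

On this event choose $v\in W$ with $Z(v+d)=y$, and put $x'=(1-t)x^*+t(v+d)$. Then $Zx'=y$. For $g\in S$ we have $|x_g'|=1-t+O(t^2)$, and so

$$\textstyle\sum_g|x_g'|=s-t\big(s-\sum_h|d_h|\big)+O(t^2).$$

For small $t>0$ this gives $\|x'\|_{\mathcal X}<1$.

By symmetry, the law of $\min\{\|x'\|_{\mathcal X}:Zx'=Zx^*\}$ is the same for all $x^*\in\mathcal X$. So there is $\varepsilon>0$, independent of $x^*$ and $R$, such that this minimum is at most $1-3\varepsilon$ with probability at least $1-3/(\theta^2n_0)$. Lemma D.1 gives the claim.

**Part b).** Take $x^*$ from Lemma D.1 with $\varepsilon=1/4$, and let $\eta\in(0,1)$. For $g\in S$, choose a unit vector $b_g$ at angle $\arctan\eta$ from $x_g^*$. For $g\notin S$, choose any unit vector $b_g$. Set

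$$\Sigma_g=I-(1-\eta^2)b_gb_g^\top.$$

These matrices have equal trace and satisfy $0\prec\Sigma_g\preceq I$. For $g\in S$,

$$|\Sigma_g^{1/2}x_g^*|^2=\frac{2\eta^2}{1+\eta^2},\qquad|\Sigma_gx_g^*|^2=\eta^2,$$

so $\kappa^2\le2$.

The restriction of $Z$ to $\bigoplus_{h\notin S}b_h^\perp$ is a standard Gaussian matrix with $(p-s)(k-1)\ge N$ columns. It is almost surely onto, and its law does not depend on $\eta$. The entries of $y$ have variance at most $2s\eta^2$. Hence the least norm solution $x'$ of $Zx'=y$ in this subspace tends to zero in probability as $\eta\to0$. For small $\eta$, we have $\|x'\|_{\mathcal X}\le1/4$ with probability at least $1-\delta$, and Lemma D.1 applies. $\square$
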